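\documentclass[11pt,letterpaper]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\eps}{\varepsilon}

\title[Transient growth and extreme eigenvalues]{Transient growth and the extreme eigenvalues of truncated unitary matrices: the crossover time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A$ be the upper-left $n\times n$ block of an $m\times m$ Haar unitary matrix, multiplied by $\sqrt{m/n}$, and assume $q:=m-n\gg\log n$. We find the order of the time at which the spectral radius begins to drive the operator norm of $A^k$, and the rightmost eigenvalue that of $e^{k(A-I)}$. This time is $T_n=\sqrt{s_n/\log s_n}$, where $s_n=mn/q$. For $m/q\ll k\ll T_n$, both squared norms are asymptotic in probability to $eqk/m$, as free probability predicts. For $k\gg T_n$ the prediction fails, and the norm is at least the contribution of the extreme eigenvalue. This lower bound has the correct exponent when $k\ll T_n\log n$ and is asymptotically exact when $k\gg T_n\log n$. The results include the complex Ginibre ensemble, for which $T_n=\sqrt{n/\log n}$.
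\end{abstract}
\maketitle

\textbf{Keywords}: Truncated unitary matrices; rightmost eigenvalue; transient growth; strong convergence; eigenvector overlaps.

\textbf{Mathematics Subject Classification (2020):} 60B20, 15A60, 46L54.

\section{Introduction}

Truncations of Haar unitary matrices model the time evolution of open chaotic quantum systems, and they interpolate between the circular unitary and the complex Ginibre ensembles. \.Zyczkowski and Sommers \cite{ZS} showed that their eigenvalues form a determinantal point process.

Let $A$ be the upper-left $n\times n$ block of an $m\times m$ Haar unitary matrix, multiplied by $\sqrt{m/n}$, and let $z_1,\dots,z_n$ be its eigenvalues. With this scaling the edge of the spectrum is the unit circle. Set
\[
q=m-n,\qquad \alpha=\frac nm,\qquad \nu=\frac qm,\qquad s=s_n=\frac{mn}q,\qquad T=T_n=\sqrt{\frac{s}{\log s}}.
\]
The limiting law of the spectral radius was found in \cite{JQ,GQ,MQ}. Ma and Meng \cite{MM} obtained that of $\max_i\Re z_i$ in every truncation regime. For matrices with i.i.d.\ entries, see \cite{CESX,CEX}.

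These two statistics matter because they decide the stability of linear systems driven by $A$. They do so, however, only when time tends to infinity before $n$ does; see \cite[Corollary 2.4]{CESX}. Since $A$ is far from normal, its eigenvalues do not tell how large a solution becomes in the meantime, nor when their own growth rate becomes visible. Both questions concern the operator norms of $A^k$ and $e^{kA}$.

For fixed $k$, these norms are given by strong asymptotic freeness \cite{HT,CM}. In particular, an $N\times N$ complex Ginibre matrix $G$ with entries of variance $1/N$ satisfies
\begin{equation}\label{free}
\|G^k\|^2\xrightarrow{\ \PP\ }\frac{(k+1)^{k+1}}{k^k}<e(k+1),\qquad N\to\infty;
\end{equation}
see \cite{Larsen,KS} for the value of the limit. Quantitative forms of strong convergence are proved in \cite{BC,CGH}. Benaych-Georges \cite{BG} bounded Hilbert--Schmidt norms of powers of bi-unitarily invariant matrices for $k\lesssim n^{1/6}$. Random initial data, which behave very differently from the worst case, are treated in \cite{ChM,EKR}, and a time scale of order $\sqrt s$ appears for them in the physics literature \cite{CMS}. To our knowledge, the range of $k$ in which free probability gives the operator norm has not been determined, even for the Ginibre ensemble.

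Here we find the order at which this range ends and show that the extreme eigenvalue is what ends it. We treat two cases together:
\[
\begin{array}{llll}
\text{discrete time:}&P_k=A^k,&\psi(z)=2\log|z|,&\sigma=1;\\[1mm]
\text{continuous time:}&P_k=e^{k(A-I)},&\psi(z)=2(\Re z-1),&\sigma=1/\sqrt2.
\end{array}
\]
Put $\delta_n=\max_i\psi(z_i)$, so that $e^{k\delta_n}$ is the squared spectral radius of $P_k$. Throughout, we assume
\begin{equation}\label{ass}
n\to\infty,\qquad q\gg\log n.
\end{equation}
The second condition is equivalent to $\nu T\to\infty$. Under \eqref{ass} one has $T\delta_n\to\sigma$ in probability (Lemma \ref{loc}).

\begin{thm}\label{main}
Assume \eqref{ass}, and let $k=k_n$ be deterministic. In both discrete and continuous time, the following statements hold.
\begin{enumerate}[\rm(a)]
\item If $\nu^{-1}\ll k\ll T$, then
\[
\|P_k\|^2=(1+\oP)\,e\nu k.
\]
\item If $k\gg T$, then
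\[
\|P_k\|^2\ge(1-\oP)\,\frac{\nu}{\delta_n}\,e^{k\delta_n}.
\]
In particular, $\|P_k\|^2/(\nu k)\to\infty$ in probability.
\item If $T\ll k\ll T\log n$, then $\|P_k\|^2=\nu\delta_n^{-1}\exp\{(1+\oP)k\delta_n\}$.
\item If $k\gg T\log n$, then $\|P_k\|^2=(1+\oP)\,\nu\delta_n^{-1}e^{k\delta_n}$.
\end{enumerate}
\end{thm}

The second theorem gives the largest amplification, over all times and all initial data, in a weakly damped stable system.

\begin{thm}\label{trans}
Assume \eqref{ass} and $T^{-1}\ll\mu\ll\nu$. In both discrete and continuous time,
\[
\sup_{k\ge0}e^{-\mu k}\|P_k\|^2=(1+\oP)\,\frac\nu\mu.
\]
\end{thm}

\begin{rmk}
For fixed $n$, the law of $A$ converges in total variation to the Ginibre law as $m\to\infty$. Both theorems therefore hold for an $n\times n$ complex Ginibre matrix $G$, with $\nu=1$ and $s=n$. Thus $\|G^k\|^2\sim ek$ holds for $1\ll k\ll\sqrt{n/\log n}$ and fails for $k\gg\sqrt{n/\log n}$.
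\end{rmk}

\begin{rmk}
Parts (a) and (d) are the two branches of the single expression $\nu\min_{x\ge\delta_n}e^{kx}/x$. In (d),
\[
\log\|P_k\|^2=k\delta_n+\log(\nu T/\sigma)+\oP,
\]
so the Gumbel laws of \cite{JQ,GQ,MQ,MM} pass to $\log\|P_k\|$.
\end{rmk}

We write $a_n\ll b_n$ for $a_n=o(b_n)$, $a_n\lesssim b_n$ for $a_n=O(b_n)$, and $\oP$ for a quantity tending to zero in probability. ``With high probability'' means with probability tending to one. The letter $C$ denotes constants that may change from line to line. Note that $\nu s=n$, $\log s\asymp\log n$ and, by \eqref{ass}, $T\log s\ll n$.

Section 2 turns the moments of $P_k^*P_k$ into a counting problem and bounds them. Section 3 proves Theorem \ref{main}(a) and Theorem \ref{trans}. Section 4 treats the regime $k\gg T$.

\section{Reduction to a counting problem and preliminary estimates}

\subsection{Outline of the proof}
We expand $\E\Tr(A^{*k}A^k)^p$ over the ways of cutting $p$ strands of length $k$ and reconnecting the pieces. As in \cite{FS}, we separate the combinatorial type of a term from the lengths of its pieces. The main new step is Lemma \ref{sharp}, in which all lengths are divided by a large number $L$ and rounded. This bounds the moment by moments of a \emph{fixed} power of a Ginibre matrix of size about $s/L^2$, to which \eqref{free} applies. The comparison works for $p\ll s/k^2$, and the norm is captured when $p\gg\log n$. Both are possible exactly when $k\ll T$. For $k\gg T$ we use the Schur form of $A$ to isolate the extreme eigenvalue.

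\subsection{Reduction to a counting problem}
For $\gamma\in S_p$ and vectors $a,b$ of $p$ positive integers, put
\[
W_\gamma(a,b)=\E\sum_{i,j\in\{1,\dots,n\}^p}\ \prod_{h=1}^p(A^{a_h})_{i_h,j_h}\,\overline{(A^{b_h})_{i_h,j_{\gamma(h)}}}.
\]
Each cycle of $\gamma$ produces one trace. If $\gamma$ is a $p$-cycle and all exponents equal $k$, this is $\E\Tr(A^{*k}A^k)^p$. By rotation invariance $W_\gamma(a,b)=0$ unless $\sum a_h=\sum b_h$. When the two sums agree we call $(a,b)$ \emph{balanced} and denote their common value by $M$.

Draw $p$ directed \emph{strands}, the $h$th having vertices $(h,0),\dots,(h,a_h)$ and $a_h$ edges. A permutation $\pi$ of the $M+p$ vertices defines $p$ edge-disjoint \emph{paths}. The $h$th path begins by arriving at $(h,0)$. On arriving at $v$ it jumps to $\pi(v)$, stops if $\pi(v)$ is the end of a strand, and otherwise follows the edge leaving $\pi(v)$. Call $\pi$ \emph{admissible} if, for each $h$, the $h$th path uses $b_h$ edges and stops at the end of strand $\gamma(h)$.

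Admissible permutations correspond bijectively to the $M!$ ways of listing the edges as the successive steps of the paths. Write $|\pi|$ for the least number of transpositions with product $\pi$. For the Ginibre matrix in \eqref{free}, Wick's formula reads
\begin{equation}\label{wick}
W^G_\gamma(a,b)=N^p\sum_{\pi\text{ admissible}}N^{-|\pi|}.
\end{equation}

Let $\iota(\pi)$ be the number of nontrivial cycles of $\pi$ that contain an initial vertex $(h,0)$. Set
\[
\beta=\frac{20}n,\qquad \theta=\frac{1+4M/m}{s}+\beta^2,\qquad \Xi=\exp\frac{20M^2}{qs},\qquad
\Omega(\pi)=\Bigl(\frac\beta\theta\Bigr)^{\iota(\pi)}\prod\theta\beta^{l-2},
\]
where the product is over the nontrivial cycles and $l$ denotes their lengths. If $M\ll n$, then $\theta\sim1/s$ and $\beta/\theta\sim20/\nu$.

\begin{lem}\label{expand}
If $q\ge20$ and $M\le n/100$, then
\[
W_\gamma(a,b)=n^p\sum_{\pi\text{ admissible}}\Psi(\pi),\qquad |\Psi(\pi)|\le\Xi\,\Omega(\pi).
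\]
If $\pi$ consists of $r$ disjoint transpositions and $\iota(\pi)=0$, then $|\Psi(\pi)-s^{-r}|\le\Xi\theta^r-s^{-r}$.
\end{lem}

\begin{proof}
Let $J_i=\sum_{j<i}(j\,i)$ be the Jucys--Murphy elements, which commute, and let $\#$ count cycles. In the group algebra, $\sum_\pi n^{\#\pi}\pi=\prod_i(n+J_i)$, and the Weingarten function of $U(m)$ is $\mathrm{Wg}=\prod_{i\le M}(m+J_i)^{-1}$; see \cite{CS,Novak}.

The Weingarten formula is a sum over two bijections $\tau,\tau'$ from the conjugated factors to the edges, matching row and column indices respectively, with weight $\mathrm{Wg}(\tau\tau'^{-1})$. Let $\pi$ be the admissible permutation given by $\tau$. Identify each edge with its head, so that $\upsilon=\tau\tau'^{-1}$ permutes the non-initial vertices. The constraints say that the labelling of the vertices by $\{1,\dots,n\}$ is invariant under $\pi\upsilon$. Hence
\[
W_\gamma(a,b)=(m/n)^M\sum_\pi\sum_\upsilon n^{\#(\pi\upsilon)}\mathrm{Wg}(\upsilon).
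\]
Number the initial vertices last. Then $\Psi(\pi)$ is the coefficient of $\pi$ in
\[
\Phi\prod_{i=M+1}^{M+p}\Bigl(1+\frac{J_i}n\Bigr),\qquad
\Phi=\prod_{i\le M}\frac{1+J_i/n}{1+J_i/m}=\prod_{i\le M}\Bigl(1+\frac{J_i}s\sum_{r\ge0}\Bigl(-\frac{J_i}m\Bigr)^r\Bigr).
\]
Let $\Phi^+$ be the last product with the minus signs removed, so that $|\Phi|\le\Phi^+$ coefficientwise. We bound it by following how transpositions split and join cycles, in the spirit of \cite{CMat}. Put
\[
w_1=1,\qquad w_l=\frac{(1+4M/m)\beta^{l-2}}{s(l-1)^2}+\beta^l\le\theta\beta^{l-2}\quad(l\ge2),
\]
and let $w(\pi)=\prod w_l$, the product being over all cycles. The sequence $\omega_l=w_l/\beta^l$ is nonincreasing and at least $1$. For $\pi\in S_i$ with $i\le M$, let $v(\pi)=w(\pi)$ if $\pi(i)\ne i$, and $v(\pi)=(M\beta/m)w(\pi)$ otherwise. We claim that
\begin{equation}\label{super}
v\ge s^{-1}\,(w|_{S_{i-1}})J_i+m^{-1}\,vJ_i\quad\text{coefficientwise}.
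\end{equation}
Evaluate the right side at $\pi$, divide by $w(\pi)$, and let $l$ be the length of the cycle containing $i$. Joining this cycle to one of length $j$ multiplies $w$ by $\omega_{l+j}/(\omega_l\omega_j)\le1/\omega_l$. So the joins contribute at most $M/(m\omega_l)$, which settles $l=1$.

For $l=2$, the first term is at most $1-2M/m$. The single split gives at most $20M/(mq)\le M/m$, and the joins at most $M/m$.

For $l\ge3$ we have $\omega_{l-1}\le4\omega_l$. The first term is at most $4/(s\beta)\le0.2$, and the two splits creating a fixed point give at most $8/(m\beta)\le0.4$. In every other split the longer part has $\omega\le9\omega_l$, so these splits give at most
\[
\frac{18}m\sum_{j=2}^M\omega_j\le\frac{18}m\Bigl(\frac2{s\beta^2}+M\Bigr)\le0.27.
\]
The joins give at most $0.01$. This proves \eqref{super}.

Iterating \eqref{super} gives $v\ge s^{-1}(w|_{S_{i-1}})J_i\sum_r(J_i/m)^r$. By induction on $i$,
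\[
\Phi^+\le(1+M\beta/m)^Mw\le\Xi w.
\]
The factors with $i>M$ delete the initial vertices one at a time, at a cost $1/n$ for each deletion from a nontrivial cycle. Since $\theta\le\beta$, a cycle of length $l$ containing an initial vertex has weight at most $\beta^{l-1}$. Thus $|\Psi|\le\Xi\Omega$. In the last assertion, the expansions of $\Phi(\pi)$ and $\Phi^+(\pi)$ share the term $s^{-r}$, so $|\Phi(\pi)-s^{-r}|\le\Phi^+(\pi)-s^{-r}$.
\end{proof}

Call the vertices moved by $\pi$ \emph{cuts}, and let $c$ be their number. The \emph{scheme} of $\pi$ records the number of cuts on each strand and the permutation induced on the cuts, listed in their natural order. The cuts divide the strands into $c+p$ \emph{segments}. Their lengths $x_e$ are positive, except that the first and last segments of a strand may have length zero.

The scheme determines which segments each path uses. The $h$th path begins with the first segment of strand $h$ and ends with the last segment of strand $\gamma(h)$. Let $\Gamma$ be the bipartite multigraph whose vertices are the strands and the paths and whose edges are the segments. The admissible permutations with a given scheme correspond to the length vectors $x$ whose vertex sums in $\Gamma$ are the $a_h$ and $b_h$. If $\gamma$ is a $p$-cycle, the first and last segments already make $\Gamma$ connected.

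A set $I$ of first segments is called \emph{separated} if its elements end at cuts lying in distinct cycles of $\pi$. Choosing one initial vertex in each cycle that contains one, we get
\begin{equation}\label{sep}
(\beta/\theta)^{\iota(\pi)}\le\sum_{I\text{ separated}}(\beta/\theta)^{|I|}\,\mathbf 1\{x|_I=0\}.
\end{equation}

\begin{lem}\label{tree}
Suppose that $\Gamma$ is connected, and put $d=c-p+1$. Then $|\pi|\ge p-1$. For each separated $I$ there are $d-|I|$ segments whose lengths, together with the vertex sums and the condition $x|_I=0$, determine $x$. The same holds modulo any integer.
\end{lem}

\begin{proof}
A path changes strands only along a cycle of $\pi$. The cycles therefore link all $p$ strands, which gives $|\pi|\ge p-1$.

For a cycle $(v_1\cdots v_l)$, let $e_i^-$ and $e_i^+$ be the segments ending and starting at $v_i$. Then $e_i^+,e_i^-$ share a strand and $e_i^-,e_{i+1}^+$ share a path, so these segments form a closed walk in $\Gamma$. A first segment is never of the form $e_i^+$. Hence each element of $I$ occurs exactly once in a closed walk that avoids the rest of $I$, and $\Gamma\setminus I$ is connected. Take a spanning tree of $\Gamma\setminus I$. It omits $d-|I|$ edges of that graph, and the lengths on the tree are recovered by removing leaves.
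\end{proof}

\subsection{Preliminary estimates for the moments}

\begin{lem}\label{crude}
For each $\eps\in(0,1)$ there is $C_\eps$ with the following property. Let $\gamma$ be a $p$-cycle and let $(a,b)$ be balanced. Put $\bar k=M/p$ and $\lambda=\max\{1,s/(p\bar k^2)\}$. If $\min\{q,\nu\bar k,n/M\}\ge C_\eps$, then
\begin{equation}\label{crudeeq}
\Xi\,n^p\sum_{\pi\text{ admissible}}\lambda^{|\pi|-p+1}\Omega(\pi)\le\lambda M\,(C_\eps\nu\bar k)^p\exp\frac{(1+\eps)M^2}{2s}.
\end{equation}
In particular, the right side bounds $|W_\gamma(a,b)|$. For arbitrary $\gamma$, the terms with connected $\Gamma$ obey the same bound multiplied by $(p-1)!$.
\end{lem}

\begin{proof}
Put $M'=M+2p$ and $\eta=\beta/(\theta\bar k)\le20/(\nu\bar k)$. After adding $1$ to each first and last segment, the lengths are positive and sum to at most $M'$. Any $j$ given segments therefore have at most $M'^j/j!$ possible length vectors. By \eqref{sep} and Lemma \ref{tree}, each scheme satisfies
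\[
\sum_x(\beta/\theta)^{\iota(\pi)}\le\sum_{j\le d}\binom pj\Bigl(\frac\beta\theta\Bigr)^j\frac{M'^{\,d-j}}{(d-j)!}\le\frac{M'^{\,d}}{d!}e^{\eta c}.
\]
A scheme with $c$ cuts consists of one of $\binom{c+p-1}{p-1}$ distributions of the cuts and a permutation of $c$ points without fixed points. By the exponential formula, the sum of $\lambda^{|\pi|}\prod\theta\beta^{l-2}$ over these permutations is $c!$ times the coefficient of $y^c$ in
\[
F(y)=\exp\sum_{l\ge2}\frac{\theta\beta^{l-2}\lambda^{l-1}y^l}{l}.
\]
Relabelling the strands conjugates $\gamma$ and preserves the weight. Thus a given $p$-cycle receives at most a fraction $1/(p-1)!$ of the total. This is the only use of the cycle type of $\gamma$ besides connectedness.

With $\eps'=\eps/20$,
\[
\frac{c!}{d!\,(p-1)!}\binom{c+p-1}{p-1}=\binom c{p-1}\binom{c+p-1}{p-1}\le(e/\eps'^2)^pe^{2\eps'c}.
\]
Summing over $c$, the left side of \eqref{crudeeq} is at most
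\[
\Xi\,n^p(e/\eps'^2)^p(\lambda M)^{1-p}F(y_0),\qquad y_0=M'e^{\eta+2\eps'}.
\]
We have $n/(\lambda M)\le\nu\bar k$ and $\lambda\beta M\le20/C_\eps$. For $C_\eps$ large,
\[
\log F(y_0)\le\frac{\lambda\theta y_0^2}{2(1-\lambda\beta y_0)}\le\frac{1+\eps/2}{2}\Bigl(\frac{M^2}s+p\Bigr),\qquad \log\Xi\le\frac{\eps M^2}{4s}.
\]
The lemma follows.
\end{proof}

In continuous time, $P_k=\sum_j\varpi_jA^j$, where $\varpi$ is the Poisson law with mean $k$. In discrete time the same holds with the point mass at $k$. Let $Q_k$ be the part of this sum with $|j-k|\le k^{2/3}$.

\begin{lem}\label{apriori}
With high probability,
\begin{equation}\label{ap}
\|A^j\|^2\le C(1+\nu j)e^{Cj/T}\qquad\text{for all }j\ge0.
\end{equation}
On this event, $\|P_k-Q_k\|=o(\sqrt{\nu k})$ whenever $\nu^{-1}\ll k\le T\log s$.
\end{lem}

\begin{proof}
For $C_{1/2}/\nu\le j\le T\log s$, take $p=\lceil T\log s/j\rceil$. Then $M^2\le4s\log s$, and Lemma \ref{crude} gives $\E\|A^j\|^{2p}\le s^C(C\nu j)^p$. Since $s^{1/p}\le e^{j/T}$, Markov's inequality and a union bound prove \eqref{ap} in this range.

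Let $j<C_{1/2}/\nu$. If $\nu\le1/2$, use $\|A\|^2\le(1-\nu)^{-1}$. Otherwise $j$ is bounded, and $\|A\|\le C$ with high probability by the usual net argument. We now have $\|A^j\|\le s^C$ for all $j\le T\log s$, so submultiplicativity covers larger $j$.

Finally, the Cauchy--Schwarz inequality and the Poisson tail bound give
\[
\|P_k-Q_k\|^2\le Ce^{-k^{1/3}/3}\,\nu k\,e^{Ck/T},
\]
and $k/T\ll k^{1/3}$.
\end{proof}

Expanding $Q_k$ writes $\E\Tr(Q_k^*Q_k)^p$ as a combination of the $W_\gamma(a,b)$ with nonnegative coefficients, in which all exponents are $(1+o(1))k$. Let $\mathfrak b_p$ be the total coefficient of the balanced pairs. In discrete time $\mathfrak b_p=1$. In continuous time $\mathfrak b_p\le Ck^{-1/2}$ for all $p$, and $\mathfrak b_p\sim(4\pi pk)^{-1/2}$ for fixed $p$ by the local limit theorem.

\section{The regime $m/q\ll k\ll T_n$}

We begin with the comparison that gives the constant $e$.

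\begin{lem}\label{sharp}
If $k$ and $p\ge2$ are integers with $\nu k\to\infty$ and $pk^2/s\to0$, then
\[
\E\Tr(A^{*k}A^k)^p\le s\,\bigl((1+o(1))e\nu k\bigr)^p.
\]
\end{lem}

\begin{proof}
The assumptions give $M=pk\ll n$, $\Xi=e^{o(p)}$ and $\lambda\to\infty$. By \eqref{crudeeq}, the terms with $|\pi|>2p$ contribute at most $(s/k)(\nu k)^p$ for large $n$. We may therefore consider only schemes with $|\pi|\le2p$, which have at most $5p$ segments. Fix integers $k_0,D\ge2$ and put
\[
L=\lceil k/k_0\rceil,\qquad N=\lfloor(\theta L^2)^{-1}\rfloor.
\]
Then $\beta/(\theta L)\to0$, $p\ll N$ and $n/(LN)\sim\nu k/k_0$.

\emph{Step 1: rounding.} Fix a scheme $\mathcal S$, and let $Y(\mathcal S)$ be the number of nonnegative integer vectors $y$ on its segments with all vertex sums $k_0$. As $p\ge2$, every strand has a cut, so first and last segments are distinct. Add $Lk_0-k$ to each last segment of $x$, making all vertex sums equal to $Lk_0$.

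Write the resulting vector as $Ly'+r$ with $0\le r_e<L$. The vector $r/L$ has integer vertex sums. The incidence matrix of a bipartite graph is totally unimodular, so we can choose a $\{0,1\}$-valued vector $r'$, depending only on $r$, with the same vertex sums as $r/L$. Then $y=y'+r'$ is counted by $Y(\mathcal S)$, and $(r,y)$ determines $x$.

By Lemma \ref{tree}, there are at most $L^{d-|I|}$ possible vectors $r$ when $x|_I=0$. Hence \eqref{sep} gives
\[
\sum_x(\beta/\theta)^{\iota(\pi)}\le L^d\Bigl(1+\frac\beta{\theta L}\Bigr)^pY(\mathcal S).
\]
Since $\beta L\le\theta L^2\le1/N$, we also have
\[
L^d\prod\theta\beta^{l-2}=L^{1-p}\prod\theta L^2(\beta L)^{l-2}\le L^{1-p}N^{-|\pi|}.
\]
The terms under consideration therefore contribute at most
\begin{equation}\label{round}
e^{o(p)}\,n^pL^{1-p}\sum_{\mathcal S}N^{-|\pi|}\,Y(\mathcal S).
\end{equation}

\emph{Step 2: restoring positive lengths.} We must make the lengths $y_e$ positive while producing only a few different vectors of vertex sums. The first and last segments form a Hamiltonian cycle of $\Gamma$. Denote its vertices by $v_1,\dots,v_{2p}$ and its edges by $e_0,\dots,e_{2p}=e_0$, with $v_i$ between $e_{i-1}$ and $e_i$. Given $t_0\in\{0,\dots,D-1\}$, define $t_i\in\{0,\dots,D-1\}$ and integers $\xi_i\ge0$ successively by
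\[
t_{i-1}+\deg v_i+t_i=D(1+\xi_i).
\]
The alternating sum of the degrees vanishes, so $t_{2p}=t_0$. If $t_0$ is uniform, then so is every $t_i$, and $\xi_i$ has mean $(\deg v_i-1)/D$. We may thus fix $t_0$, depending only on $\mathcal S$, so that $\sum\xi_i\le10p/D$.

Add $1$ to every $y_e$, and a further $t_i$ on $e_i$ for $1\le i\le2p$. The new lengths are positive and have vertex sums $k_0+D+D\xi_i$. They define a permutation with scheme $\mathcal S$ that is admissible for these exponents. This permutation determines $(\mathcal S,y)$.

There are at most $D^{10p/D}(1-1/D)^{-2p}$ possible vectors $\xi$. Apply \eqref{wick} and bound each trace by $N$ times a product of norms:
\[
\sum_{\mathcal S}N^{-|\pi|}Y(\mathcal S)\le N^{1-p}\frac{D^{10p/D}}{(1-1/D)^{2p}}\,
\E\Bigl[\|G^{k_0+D}\|^{2p}\max\{1,\|G^D\|\}^{10p/D}\Bigr].
\]

\emph{Step 3: the fixed power.} For fixed $j$, the function $\|G^j\|$ is Lipschitz on $\{\|G\|\le3\}$, whose complement has exponentially small probability. By \eqref{free} and Gaussian concentration,
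\[
\PP\bigl(\|G^j\|^2>e(j+1)\bigr)\le e^{-c_jN}
\]
for some $c_j>0$ and all large $N$. Also $\E\|G\|^r\le C^r$ for $r\le N$. As $p\ll N$, the expectation in Step 2 is at most $2(e(k_0+D+1))^p(e(D+1))^{5p/D}$.

Hence \eqref{round} is at most
\[
2LN\left((1+o(1))\,e\nu k\cdot\frac{k_0+D+1}{k_0}\cdot\frac{D^{10/D}(e(D+1))^{5/D}}{(1-1/D)^2}\right)^p,
\]
where $LN\ll s$. Letting $k_0\to\infty$ and then $D\to\infty$ proves the lemma.
\end{proof}

The lower bound needs only moments of fixed order.

\begin{lem}\label{lower}
If $\nu^{-1}\ll k\ll\sqrt s$, then $\|Q_k\|^2\ge(1-\oP)\,e\nu k$.
\end{lem}

\begin{proof}
Fix $p$ and put $X_p=\Tr(Q_k^*Q_k)^p$. Consider a balanced pair with exponents $(1+o(1))k$. By \eqref{crudeeq}, the terms with $|\pi|\ge p$ contribute $o((k/s)^{p-1})$ to $\sum\Omega(\pi)$.

There are finitely many schemes with $|\pi|=p-1$, and for these $d$ equals the number of nontrivial cycles. By Lemma \ref{tree}, the permutations with such a scheme and with $\iota(\pi)=j$ contribute
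\[
O\bigl(k^{d-j}\theta^d\beta^{p-1-d}(\beta/\theta)^j\bigr)=O\bigl((k/s)^{p-1}(\nu k)^{-(p-1-d+j)}\bigr).
\]
Only products of $p-1$ disjoint transpositions with $\iota(\pi)=0$ remain. For them, $\Psi\sim\Omega\sim s^{1-p}$ by Lemma \ref{expand}.

Let $\mathcal N_p$ be their number when all exponents equal $\lfloor k\rfloor$. For our exponents the number is $\mathcal N_p+o(k^{p-1})$. This is clear for $p=1$, where $\mathcal N_1=1$. For $p\ge2$, the two cuts of each transposition lie on different strands, and moving both forward by one step preserves the vertex sums. So every $x_e$ is a nonconstant affine function of the $p-1$ free lengths. Changing the vertex sums by $o(k)$ then affects the positivity constraints at only $o(k^{p-1})$ lattice points.

A $p$-cycle has $p^{p-2}$ factorizations into $p-1$ transpositions \cite{Denes}. Performing these at distinct interior positions, each at the same position on both of its strands, gives $\mathcal N_p\ge\binom{\lfloor k\rfloor-1}{p-1}p^{p-2}$. Consequently,
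\[
\E X_p\sim\mathfrak b_p\,n^ps^{1-p}\mathcal N_p\ge(1-o(1))\,\mathfrak b_p\,\frac sk\,(\nu k)^p\,\frac{p^{p-1}}{p!},
\]
and the same asymptotics hold with $\Omega$ in place of $\Psi$.

For $\E X_p^2$ take $\gamma\in S_{2p}$ with two cycles of length $p$. If $\Gamma$ is disconnected, $\pi$ is a product of admissible permutations for the two halves. Since $\Omega$ is multiplicative and $\Xi\to1$, these terms contribute at most $(1+o(1))(\E X_p)^2$. By Lemma \ref{crude}, the connected terms contribute $O((s/k)(\nu k)^{2p})$. This is $o((\E X_p)^2)$, because $\mathfrak b_p^2s/k\gtrsim s/k^2\to\infty$.

Thus $X_p/\E X_p\to1$ in probability, and
\[
\|Q_k\|^{2(p-1)}\ge\frac{X_p}{X_1}\ge(1-\oP)\frac{p^{p-3/2}}{p!}(\nu k)^{p-1}.
\]
Take the $(p-1)$th root and let $p\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{main}(a)}
Let $\nu^{-1}\ll k_-\le k_+\ll T$, and choose $p$ with $\log n\ll p\ll s/k_+^2$. Lemma \ref{sharp} holds along every sequence in $[k_-,k_+]$, and hence uniformly there. Markov's inequality and a union bound give
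\begin{equation}\label{unif}
\max_{k_-\le j\le k_+}\frac{\|A^j\|^2}{e\nu j}\le1+\oP.
\end{equation}
By the triangle inequality, $\|Q_k\|^2\le(1+\oP)e\nu k$. Lemmas \ref{lower} and \ref{apriori} complete the proof. \qed

\subsection{Proof of Theorem \ref{trans}}
The lower bound is Theorem \ref{main}(a) at $k=\lfloor1/\mu\rfloor$. For the upper bound in discrete time, use \eqref{unif} and $eje^{-\mu j}\le1/\mu$ when $\eps\le\mu j\le1/\eps$. Use \eqref{ap} for all other $j$, and let $\eps\to0$.

In continuous time, define $\mu'\sim\mu$ by $e^{\mu'/2}=1+\mu/2$. The discrete bound gives, simultaneously for all $k$,
\[
\|P_k\|\le(1+\oP)\sqrt{\nu/\mu'}\sum_j\varpi_je^{\mu'j/2}=(1+\oP)\sqrt{\nu/\mu}\;e^{\mu k/2}.
\]
This proves the theorem. \qed

\section{The regime $k\gg T_n$}

Let $\Pi_i$ be the spectral projection of $A$ at $z_i$ and let $O_i=\|\Pi_i\|^2$. Define
\[
\kappa(w,v;\zeta)=\frac{(1-\alpha w\bar v)(1-\alpha|\zeta|^2)}{\alpha q\,(w-\zeta)(\bar v-\bar\zeta)}.
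\]
The description of the Schur form below comes from the computation in \cite{ZS}. Formula \eqref{prod} is due to Bourgade and Dubach \cite{BD} for Ginibre matrices and to Dubach \cite{Dubach} for truncations with $q\ge n$. We include a proof valid for all $q\ge2$.

\begin{lem}\label{schur}
Condition on the spectrum and list it in any order. Then $A$ is unitarily equivalent to an upper triangular matrix with diagonal $z_1,\dots,z_n$ and the following property. Given its leading block $S_{j-1}$, the column above $z_j$ has the law of
\[
t_j=\sqrt{(1-\alpha|z_j|^2)/\alpha}\;Bu,\qquad BB^*=I-\alpha S_{j-1}S_{j-1}^*,
\]
where $B$ has $q$ columns and $u$ is uniform on the unit sphere of $\mathbb C^q$. Moreover,
\begin{equation}\label{prod}
O_i\overset d=\prod_{j\ne i}\bigl(1+\kappa(z_i,z_i;z_j)\chi_j\bigr),
\end{equation}
where the $\chi_j\ge0$ are i.i.d.\ with $\E\chi_j=1$ and $\E\chi_j^2\le2$. With $\mathcal K(w,v)=\prod_{j<n}(1+\kappa(w,v;z_j))$,
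\begin{equation}\label{two}
\E\Bigl[\bigl((v-S_{n-1})^{-1}t_n\bigr)^*(w-S_{n-1})^{-1}t_n\Bigr]=(1-\alpha|z_n|^2)\,\frac{\mathcal K(w,v)-1}{1-\alpha w\bar v}.
\end{equation}
\end{lem}

\begin{proof}
Undoing the scaling amounts to putting $\alpha=1$ in these formulas. The first $n$ columns of the unitary matrix have law proportional to $\delta(X^*X-I)\,dX$, and the Jacobian of the Schur decomposition of the top block depends only on the eigenvalues. In the Schur basis, the first $j-1$ columns are orthonormal in $\mathbb C^{j-1}\oplus\mathbb C^q$. The $j$th column, without its entry $z_j$, ranges over the sphere of radius $\sqrt{1-|z_j|^2}$ in their orthogonal complement. The mass of this sphere does not depend on the earlier columns. This gives the law of $t_j$.

For \eqref{prod}, list $z_i$ first. Then $O_i=\|y\|^2$, where the row vector $y$ is the left eigenvector with $y_1=1$. It satisfies $y_j=y_{<j}t_j/(z_i-z_j)$ and $\|y_{<j}B\|^2=(1-|z_i|^2)\|y_{<j}\|^2$. This yields \eqref{prod} with $\chi_j/q\sim\mathrm{Beta}(1,q-1)$.

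For \eqref{two}, put
\[
K_j=1+\frac{1-w\bar v}{q}\Tr\bigl[(w-S_j)^{-1}(I-S_jS_j^*)(\bar v-S_j^*)^{-1}\bigr].
\]
We have $I-S_jS_j^*=B(I-uu^*)B^*\oplus0+xx^*$, where $x=(-\bar z_jBu,\sqrt{1-|z_j|^2})$. Writing $R_w=(w-S_{j-1})^{-1}$,
\[
(w-S_j)^{-1}x=(w-z_j)^{-1}\Bigl((1-\bar z_jw)R_wBu,\ \sqrt{1-|z_j|^2}\Bigr).
\]
It follows that
\[
K_j=K_{j-1}+\kappa(w,v;z_j)\bigl(1+(1-w\bar v)(R_vBu)^*R_wBu\bigr).
\]
Averaging over $u$ gives $(1+\kappa(w,v;z_j))K_{j-1}$. Hence $\E K_{n-1}=\mathcal K(w,v)$, and averaging over $t_n$ proves \eqref{two}.
\end{proof}

By \cite{ZS}, the eigenvalues form a determinantal projection process with intensity
\[
\rho(z)=\frac{\alpha q}{\pi(1-\alpha|z|^2)^2}H(|z|^2),\qquad H(t)=\PP(Y>t),\quad \alpha Y\sim\mathrm{Beta}(n,q+1).
\]
Let $\PP^z$ be the Palm law given an eigenvalue at $z$. The other eigenvalues are again a determinantal projection process, with intensity $\rho^z\le\rho$ and $\int(\rho-\rho^z)=1$; see \cite{ST}. For $F\ge-1$ with $\int|F|\rho<\infty$, the inequality $\det(I+X)\le e^{\Tr X}$ gives
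\begin{equation}\label{dpp}
\E^z\prod_j(1+F(z_j))\le\exp\int F\rho^z\le\exp\Bigl(1+\int F\rho\Bigr),
\end{equation}
where the product is over the other eigenvalues. For $F\ge0$, the same bound holds given two eigenvalues.

Put $t_-=1+1/(4T)$ and $t_+=1+4/T$. Let $\mathcal E$ be the event that all $|z_i|^2\le t_+$, and let $\Lambda(y)=\E\#\{i:\psi(z_i)>y\}$. Let $z_*$ be the eigenvalue that maximizes $\psi$.

\begin{lem}\label{loc}
For large $n$, the following hold.
\begin{enumerate}[\rm(i)]
\item $\int_{|z|^2>t_+}\rho\le s^{-6}$, and $\rho(z)\le s^{1-1/40}$ for $t_-\le|z|^2\le t_+$.
\item For fixed $\ell>0$, the solution of $\Lambda(y_\ell)=\ell$ satisfies $y_\ell\sim\sigma/T$ and $\PP(\delta_n\le y_\ell)\le e^{-\ell}$. Both $T\delta_n$ and $T(|z_*|^2-1)$ tend to $\sigma$ in probability.
\item $\Lambda(y-h)\le e^{ChT\log s}\Lambda(y)+s^{-6}$ for $0\le h\le y\le2/T$.
\end{enumerate}
\end{lem}

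\begin{proof}
The density of $Y$ is proportional to $t^{n-1}(1-\alpha t)^q$. It is log-concave and of order $\sqrt s$ at $t=1$. As $\nu T\to\infty$, Taylor expansion gives, for fixed $c>0$,
\begin{equation}\label{md}
H(1+c/T)=s^{-c^2/2+o(1)}.
\end{equation}
The same holds with $q$ in place of $q+1$. Also $\rho(z)\sim sH(|z|^2)/\pi$ when $|z|^2-1=O(1/T)$. Part (i) follows from these facts and
\[
\int_{|z|^2>t}\rho=\sum_{j=1}^n\PP(\mathrm{Beta}(j,q)>\alpha t)\le n\,\PP(\mathrm{Beta}(n,q)>\alpha t).
\]

In both cases $\psi(z)\le|z|^2-1$. For $c<c'$, the set $\{\psi>c/T,\ |z|^2<1+c'/T\}$ has area of order $T^{-1}$ in discrete time and $T^{-3/2}$ in continuous time. Hence $\Lambda(c/T)=s^{(\sigma^2-c^2)/2+o(1)}$ for $0<c\le2$. In the same way, the set $\{\psi>0,\ |z|^2>1+c/T\}$ has vanishing mass when $c>\sigma$. Together with the determinantal bound $\PP(\delta_n\le y)\le e^{-\Lambda(y)}$, this proves (ii).

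By concavity of $\log H$ and \eqref{md}, we have $-(\log H)'(t)\le CT\log s$ for $t\le1+7/T$. The map $z\mapsto e^{h/2}z$, respectively $z\mapsto z+h/2$, increases $\psi$ by $h$ and does not decrease area. On $\{\psi>0,\ |z|^2\le t_+\}$ it reduces $\rho$ by at most a factor $e^{ChT\log s}$. This proves (iii).
\end{proof}

The next lemma controls the eigenvectors. For Ginibre matrices, concentration of $O_i$ at the eigenvalues of largest modulus was proved in \cite{MM2}.

\begin{lem}\label{palm}
The following hold uniformly when $|z|^2$ and $r^2$ lie in $[1+1/(2T),t_+]$. Here $O$ is the squared norm of the spectral projection at $z$, and $z$ is listed last.
\begin{enumerate}[\rm(i)]
\item Under $\PP^z$, $O=(1+\oP)\,\nu/(|z|^2-1)$.
\item $\E^z[\sqrt O\,\mathbf 1_{\mathcal E}]\le C\sqrt{\nu T}$. This remains true given a second eigenvalue.
\item For $|w|=|v|=r$ and $w\ne v$,
\[
\E^z\bigl[|\mathcal K(w,v)|\mathbf 1_{\mathcal E}\bigr]\le\frac{C\nu}{|w\bar v-1|}\,|w-v|^{-Cs^{-1/40}}.
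\]
\end{enumerate}
\end{lem}

\begin{proof}
Let $|w|=|v|=r$, and write $x=w\bar v$ and $\kappa=\kappa(w,v;\cdot)$. Put $\mathcal B=\{|\zeta|^2\le t_-\}$ and $\mathcal R=\{t_-<|\zeta|^2\le t_+\}$. On $\mathcal E$, only these regions contain eigenvalues. With $Y'=\min\{Y,t_-\}$, angular integration gives
\begin{equation}\label{mean}
\int_{\mathcal B}\kappa\rho=\int_0^{t_-}\frac{(1-\alpha x)H(t)\,dt}{(1-\alpha t)(x-t)}=\E\log\frac{x(1-\alpha Y')}{x-Y'}=\log\frac{\nu x}{x-1}+o(1).
\end{equation}
For the last step, the logarithm has derivative $O(T)$ in $Y'$, and $\E|Y-1|\le Cs^{-1/2}$.

Since $|1-\alpha x|\le\nu+2\alpha|w-\zeta|+2\alpha|v-\zeta|$,
\begin{equation}\label{var}
\int_{\mathcal B}|\kappa|^2\rho\le\int_{\mathcal B}\frac{|1-\alpha x|^2\,d^2\zeta}{\pi\alpha q|w-\zeta|^2|v-\zeta|^2}\lesssim\frac{T^2}s+\frac{\log T}q=o(1).
\end{equation}
The same inequality and Lemma \ref{loc}(i) give
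\[
\int_{\mathcal R}|\kappa|\rho\lesssim s^{-1/40}\Bigl(\log\frac8{|w-v|}+\frac{\log T}{\nu T}\Bigr).
\]
Apply \eqref{dpp} to $F=|1+\kappa|-1$ on $\mathcal B\cup\mathcal R$. Using $F\le\Re\kappa+|\kappa|^2/2$ on $\mathcal B$ and $F\le|\kappa|$ on $\mathcal R$, we obtain (iii).

Now let $w=v=z$, so that $\kappa\ge0$. On $\mathcal R$ we have $\kappa\le C/(s|z-\zeta|^2)$, and therefore
\begin{equation}\label{ring}
\int_{\mathcal R}\min\{\kappa,\sqrt\kappa\}\,\rho\lesssim s^{-1/40}\log s=o(1).
\end{equation}
Part (ii) follows from \eqref{prod}, Jensen's inequality and \eqref{dpp} with
\[
F=\sqrt{1+\kappa}-1\le\min\{\kappa/2,\sqrt\kappa\}.
\]

For (i), write $\log O=\sum\log(1+\kappa(z_j)\chi_j)$. By \eqref{ring} and Lemma \ref{loc}(i), the points outside $\mathcal B$ contribute $\oP$. By \eqref{var}, the remaining sum is $\sum_{\mathcal B}\kappa(z_j)\chi_j+\oP$. Negative correlation bounds the variance of this sum by $2\int_{\mathcal B}\kappa^2\rho=o(1)$. Its mean differs from \eqref{mean} by at most
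\[
\sup_{\mathcal B}\kappa\lesssim T^2/s+\nu T/q=o(1).
\]
This proves (i).
\end{proof}

By Lemma \ref{loc}(ii), an event whose $\PP^z$-probability is uniformly $o(1)$ on $\{\psi(z)\ge0.7/T,\ |z|^2\le t_+\}$ occurs at $z_*$ with probability at most $e^{-\ell}+o(1)$, for every $\ell$. In particular, the projection $\Pi_*$ at $z_*$ satisfies
\begin{equation}\label{Ostar}
\|\Pi_*\|^2=(1+\oP)\,\nu/\delta_n.
\end{equation}
Below we write $P_k=f(A)$, where $f$ is entire and $|f|^2=e^{k\psi}$.

\subsection{Proof of Theorem \ref{main}(b)}
Work under $\PP^z$ with $\psi(z)\ge0.7/T$, on the event $\mathcal E\cap\{z=z_*\}$. List $z$ last, and write $S=S_{n-1}$, $t=t_n$ and $g(w)=f(w)/(z-w)$. In the Schur basis, the last column of $f(A)$ is
\[
f(z)\binom{(z-S)^{-1}t}{1}-\binom{g(S)t}{0}.
\]
The first term has norm $|f(z)|\sqrt O$. By \eqref{Ostar}, it suffices to prove, uniformly in $z$, that
\begin{equation}\label{goal}
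\|g(S)t\|=\oP\,|f(z)|\sqrt{\nu T}.
\end{equation}
Let $r^2=1+1/(2T)$, and let $\Pi_i'$ be the spectral projections of $S$. Then
\[
g(S)t=\frac1{2\pi i}\oint_{|w|=r}g(w)(w-S)^{-1}t\,dw+\sum_{i<n,\ |z_i|>r}g(z_i)\Pi_i't.
\]

On the contour, $|f(w)|\le e^{-k/(10T)}|f(z)|$. We compute the conditional second moment of the integral by \eqref{two}. The term $-1$ integrates to zero by analyticity, and $|1-\alpha w\bar v|\ge1-\alpha|z|^2$. Now use Lemma \ref{palm}(iii) and substitute $x=T\arg(w/z)$, $y=T\arg(v/z)$. The second moment is at most
\[
Ce^{-k/(5T)}|f(z)|^2\,\nu T\iint\frac{(T/|x-y|)^{Cs^{-1/40}}\,dx\,dy}{(1+|x|)(1+|y|)(1+|x-y|)}.
\]
The double integral is bounded by Young's inequality, since its three factors are bounded in $L^{3/2}(\mathbb R)$. As $k\gg T$, the contour term satisfies \eqref{goal}.

For the sum, Lemma \ref{schur} gives
\[
\E\bigl[\|\Pi_i't\|^2\mid S\bigr]=\frac{(1-\alpha|z|^2)(1-\alpha|z_i|^2)}{\alpha q}\,\|\Pi_i'\|^2\le\frac{\|\Pi_i'\|^2}s.
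\]
Moreover, $\|\Pi_i'\|^2\le O_i$ and $|f(z_i)|\le|f(z)|$. By Lemmas \ref{palm}(ii) and \ref{loc}(i), the expected norm of the sum is at most
\[
C|f(z)|\sqrt{\frac{\nu T}s}\int_{\mathcal R}\frac{\rho(\zeta)\,d^2\zeta}{|z-\zeta|}\lesssim|f(z)|\sqrt{\nu T}\;\frac{s^{1/2-1/40}\log T}{T}.
\]
The last fraction tends to zero, which proves \eqref{goal}. The final assertion of (b) follows because $k\delta_n\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{main}(c)}
Only the upper bound remains. Take $p=\lceil\sigma T\log s/k\rceil$, so that $p\to\infty$ and $pk\sim\sigma\sqrt{s\log s}$. In Lemma \ref{crude} we then have $\lambda=1$. The bounds on $\mathfrak b_p$ give $\mathfrak b_pM\le s^{\sigma^2/2+o(1)}$ in both cases. Hence, for every $\eps\in(0,1)$ and large $n$,
\[
\E\|Q_k\|^{2p}\le(C_\eps\nu k)^p\,s^{(1+\eps)\sigma^2}.
\]
By Markov's inequality, with high probability
\[
\|Q_k\|^2\le2C_\eps\,\nu k\,e^{(1+\eps)\sigma k/T}.
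\]
Lemma \ref{apriori} transfers this bound to $P_k$. Since $T\delta_n\to\sigma$ and $\nu k=\nu\delta_n^{-1}e^{\oP k\delta_n}$, the claim follows. \qed

\subsection{Proof of Theorem \ref{main}(d)}
We have $P_k=\sum_if(z_i)\Pi_i$. By \eqref{Ostar}, it is enough to show that
\begin{equation}\label{rest}
\sum_{z_i\ne z_*}\sqrt{\frac{O_i}{\nu T}}\;e^{k(\psi(z_i)-\delta_n)/2}\xrightarrow{\ \PP\ }0.
\end{equation}
Fix $\ell,\eps>0$ and put $h=\eps/(T\log s)$, so that $kh\to\infty$. The two-point intensity is at most $\rho\otimes\rho$. By Lemma \ref{loc}, outside an event of probability at most $e^{-\ell}+(e^{C\eps}-1)\ell^2+o(1)$, the event $\mathcal E$ holds, $\delta_n>y_\ell$, and every other eigenvalue has $\psi\le\delta_n-h$. We work outside this exceptional event.

Group the terms of \eqref{rest} with $\psi(z_i)>1/(2T)$ into layers of width $h$ below $y_\ell$. By Lemmas \ref{palm}(ii) and \ref{loc}(iii), their expected sum is at most
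\[
C\sum_{j\ge1}e^{-jkh/2}\bigl(\ell e^{C\eps(j+1)}+1\bigr)=o(1).
\]

For the other terms a polynomial bound suffices. For any $z$, the set $\{\kappa(z,z;\cdot)>y\}$ becomes, after multiplication by $\sqrt\alpha$, a disk of pseudohyperbolic radius $(1+qy)^{-1/2}$. Since $H\le1$, its $\rho$-mass is at most $\min\{n,1/y\}$. Thus
\[
\int(\sqrt{1+\kappa}-1)\rho\le\tfrac12\log n+C,
\]
and \eqref{prod} and \eqref{dpp} give $\E\sum_i\sqrt{O_i}\le Cn^{3/2}$. These terms therefore have expected sum at most $Cn^{3/2}e^{-k/(10T)}=o(1)$. Letting $\eps\to0$ and then $\ell\to\infty$ proves \eqref{rest} and completes the proof of Theorem \ref{main}. \qed

\begin{rmk}[The boundaries between the regimes]
For $k\asymp T$, Lemmas \ref{apriori} and \ref{lower} show that $\|P_k\|^2/(\nu k)$ lies between $e-\oP$ and a constant. We do not identify its limit. The scale $T$ is intrinsic, by parts (a) and (b) of Theorem \ref{main}. The restrictions involving $T\log n$ come from the proofs, and parts (c) and (d) do not cover $k\asymp T\log n$. We expect the asymptotics in (d) to hold for all $k\gg T$, but do not prove this.
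\end{rmk}

\end{document}
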